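# RITT'S CONDITION AND SEMILOCAL CONVERGENCE OF NEWTON-SPLITTING METHODS WITH ANY NUMBER OF INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Newton-splitting method treats the $k$th Newton equation by $m_k$ steps of a stationary iteration. Let $H$ be the inner iteration operator at the starting point, and suppose that $\|H^j\|\le M$ and $j\|H^j-H^{j-1}\|\le K$ for all $j\ge1$, with $1\le M\le K$. Under Lipschitz conditions on the derivative and on the splitting, we prove that the Kantorovich-type criterion $\beta\gamma\le c/(M^2K)$, with $c$ absolute, ensures convergence in any Banach space and for every sequence $m_k\ge1$. The convergence rate of the inner iteration does not enter the criterion. When $\|H\|\le1$ and $\rho(H)<1$, we also prove a converse. For each such $H$ and each sequence $m_k$, the best possible bound on $\beta\gamma$ is $1/K$ for the least admissible $K$, up to an absolute factor in Hilbert spaces and up to a factor $O(\log^2(2K))$ in Banach spaces. As an application, we obtain a mesh-independent criterion for the Newton–Gauss–Seidel method on a nonlinear convection–diffusion problem, valid even with one sweep per Newton step.

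*Mathematics subject classification:* 65H10, 65J15, 65F10.

*Key words:* Newton-splitting method, Two-stage method, Semilocal convergence, Newton–Kantorovich theorem, Ritt operator.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be nonzero real Banach spaces, let $\mathcal D\subset\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously differentiable. We are concerned with the equation

$$F(x)=0. \tag{1.1}$$

Suppose that $A=F'(x_0)$ is invertible and that

$$\|A^{-1}F(x_0)\|\le\beta,\qquad \|A^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|,\quad x,y\in\mathcal D. \tag{1.2}$$

By the Newton–Kantorovich theorem (see [18]), Newton's method converges from $x_0$ if $\beta\gamma\le1/2$ and $\mathcal D$ contains a large enough ball about $x_0$.

For large problems the Newton equations are solved only approximately, which gives the inexact Newton methods [5]. A classical choice is to split $F'(x)=B(x)-C(x)$ into bounded operators and to take $m_k\ge1$ steps of the associated stationary iteration. This is the Newton-splitting method

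$$x_{k+1}=x_k-\big(I+H(x_k)+\cdots+H(x_k)^{m_k-1}\big)B(x_k)^{-1}F(x_k),\qquad H(x)=B(x)^{-1}C(x). \tag{1.3}$$

We call $\mathbf m=(m_k)_{k\ge0}$ the *schedule*. The basic question is how large the $m_k$ must be for a theorem of Kantorovich type to hold.

Local convergence of (1.3) is studied in [18, 20, 22]. Monotone and global convergence results under convexity and sign conditions can be found in [15, 18]. The Newton-HSS method is analyzed in [3, 10], and two-stage methods for mildly nonlinear systems in [2]. For a general splitting under (1.2), Guo gave the following answer.

**Theorem 1.1** (see [9], Corollary 3.2). *Assume* (1.2), *let $0<\eta<1$, and let*

$$\beta\gamma\le\frac{\sqrt{(4\eta+5)^3}-2\eta^2-14\eta-11}{(1+\eta)(1-\eta)^2}.$$

*There is an explicit number $l\le\eta$, depending on $\beta\gamma$ and $\eta$, with the following property. If $\mathcal D$ contains a suitable ball about $x_0$ and $\|H(x_k)\|^{m_k}\le l$ for all $k$, then* (1.3) *converges to a solution of* (1.1).

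The residual criterion behind this theorem was later improved by Shen and Li [19] and by Ferreira and Svaiter [6]. For a relative residual $\eta$, the condition in [6] is $2\beta\gamma\le(1-\eta)^2/(1+\eta)^2$.

Write $B_0=B(x_0)$ and $H=H(x_0)=I-B_0^{-1}A$. When the residual is estimated by powers of $\|H(x_k)\|$, these criteria require at least

$$\beta\gamma\le1-\|H\|^{m_0}\le m_0(1-\|H\|).$$

For Gauss–Seidel sweeps on an elliptic problem with mesh width $h$, they therefore ask for a number of sweeps of order $h^{-2}$ in a single Newton step. With a fixed number of sweeps they become empty as $h\to0$.

In this paper we show that the relevant property of the inner iteration is not its rate. We assume that $B_0$ is invertible and that the splitting is Lipschitz continuous in the relative sense

$$\|A^{-1}(B(x)-B(y))B_0^{-1}A\|\le\gamma\|x-y\|,\quad x,y\in\mathcal D. \tag{1.4}$$

This holds automatically if $B$ is constant. Since $B_0^{-1}A=I-H$, it also follows, up to the factor $\|I-H\|$, from the Lipschitz bound on $A^{-1}B(x)$ used in [9, Corollary 3.3]. Our only other hypothesis concerns the single operator $H$:

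$$\|H^j\|\le M,\qquad j\,\|H^j-H^{j-1}\|\le K,\qquad j=1,2,\dots, \tag{1.5}$$

where $1\le M\le K$. The existence of such constants is equivalent to Ritt's resolvent condition [14, 16]; see [17] for its role in linear iterations. The constants can be moderate for arbitrarily slow iterations. For example, $M=K=1$ for every self-adjoint $H$ with spectrum in $[0,1)$.

We prove two main results.

- If $\beta\gamma\le1/(20000M^2K)$ and $\mathcal D$ contains the closed ball of radius $3M\beta$ about $x_0$, then (1.3) converges for *every* schedule (Theorem 2.6).
- Let $\|H\|\le1$ and $\rho(H)<1$, and take the least admissible $K$. For *each* such $H$ and *each* schedule, the best possible bound on $\beta\gamma$ under (1.2) and (1.4) has exact order $1/K$ in Hilbert spaces. In Banach spaces it has this order up to a squared logarithm (Theorem 2.10).

Thus a family of convergent splittings with $\|H\|\le1$ has a common Kantorovich theorem if and only if it satisfies Ritt's condition uniformly. We have not optimized the numerical constants, and for a rapidly convergent inner iteration the earlier criteria can be numerically less restrictive.

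The proof starts from an idea in Guo's second theorem [9, Section 2.2], which is to control the increments of a perturbation by the increments of the iterates. Estimates based on the size of the perturbation involve $\sum_j\|H^j-H^{j-1}\|$, which (1.5) does not bound. For $H=\operatorname{diag}(1-2^{-i})_{i=1}^n$ we have $M=K=1$, while this sum is at least $n/(2e)$. This is the known obstruction to $\ell^\infty$ maximal regularity; see [4, 12].

For parabolic equations and their difference schemes, that obstruction is avoided by weighted Hölder norms in time [1, 13]. In (1.3), however, the linearization is frozen over blocks of arbitrary length and jumps between them, so Hölder norms are not preserved. Our main tool is a seminorm that is stable both under this freezing and under the solution operator of the inner iteration. Its form was suggested by the Figiel–Johnson description of Tsirelson's space [7]. The converse uses the idea of a destabilizing perturbation from the theory of stability radii [11].

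## 2. Semilocal Convergence Theorems

We first prove that (1.5) is sufficient, and then that it is necessary. The closed ball with center $x$ and radius $r$ is denoted by $S(x,r)$.

### 2.1. Semilocal Convergence Theorem: Sufficiency

In this subsection $H$ is a bounded operator on $\mathcal X$ satisfying (1.5). We set $N=\lceil K/M\rceil$, so that

$$K\le MN\le2K.$$

For a given schedule, put $t_0=0$ and $t_{k+1}=t_k+m_k$, and let $\sigma(j)=t_k$ for $t_k\le j<t_{k+1}$.

An *interval* $J=[a,b]$ is the set of integers from $a$ to $b$, where $a<b$. Its length is $b-a$. A *partition* $\mathcal P$ of $J$ is given by break points $a=c_0<\dots<c_p=b$. Its pieces are the intervals $[c_{q-1},c_q]$, so neighboring pieces share an endpoint. For a sequence $u$ in $\mathcal X$, let

$$\operatorname{osc}(u;J)=\max_{i,j\in J}\|u_i-u_j\|,\qquad \operatorname{osc}(u;\mathcal P)=\sum_{L\in\mathcal P}\operatorname{osc}(u;L).$$

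The *fan* of $[a,b]$ with apex $t\in[a,b]$ is the partition whose break points are $b$ and the numbers

$$t-d_i,\qquad d_i=\lfloor2^{-i}(t-a)\rfloor,\quad i=0,1,\dots.$$

The apex $t=a$ gives the trivial partition. Since $d_{i+1}=\lfloor d_i/2\rfloor$, the pieces of a fan to the right of any break point $c<b$ form a fan of $[c,b]$.

The trivial partition has *depth* $0$. A partition has depth $n+1$ if it arises from one of depth $n$ by replacing every piece with a fan of that piece. Define

$$V_0(u;J)=\max\{\operatorname{osc}(u;\mathcal P):\ \mathcal P\text{ is a partition of }J\text{ with at most }N\text{ pieces}\},$$

$$V_n(u;J)=\max\Big\{\sum_{L\in\mathcal P}V_0(u;L):\ \mathcal P\text{ is a partition of }J\text{ of depth }n\Big\}.$$

Each $V_n(\cdot\,;J)$ is a seminorm, bounded by the total variation $\sum_{a<j\le b}\|u_j-u_{j-1}\|$. For a fixed integer $T\ge1$ we write $V_n(u)=V_n(u;[0,T])$ and

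$$[u]=\sum_{n=0}^\infty4^{-n}V_n(u). \tag{2.1}$$

This seminorm is finite. The constants in the next four lemmas depend neither on $T$ nor on the schedule.

**Lemma 2.1.** *For every partition $\mathcal P$ of $[0,T]$,*

$$\operatorname{osc}(u\circ\sigma;\mathcal P)\le2\operatorname{osc}(u;\mathcal P).$$

*Proof.* Let $J_q=[c_{q-1},c_q]$ be the pieces. Let $q_1<q_2<\cdots$ be the indices for which $(c_{q-1},c_q]$ contains some $t_k$, and put $q_0=1$. On every other piece $\sigma$ is constant.

The point $\sigma(c_{q_i-1})$ belongs to $J_{q_{i-1}}$; for $i=1$ it equals $0$. Hence $\sigma(J_{q_i})\subset J_{q_{i-1}}\cup\dots\cup J_{q_i}$, and

$$\operatorname{osc}(u\circ\sigma;J_{q_i})\le\sum_{q=q_{i-1}}^{q_i}\operatorname{osc}(u;J_q).$$

When we sum over $i$, each $q$ occurs at most twice. $\square$

**Lemma 2.2.** *Let $u_j=H^{j-s}y$ for $j\ge s$. For every interval $J\subset[s,\infty)$ and every $n\ge0$,*

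$$V_n(u;J)\le(3\cdot2^n-1)MN\|y\|.$$

*Proof.* Every oscillation of $u$ is at most $2M\|y\|$, which proves the case $n=0$.

A partition of depth $n+1$ consists of partitions of depth $n$ of the pieces of one fan. Let $t$ be the apex of this fan. At most two of its pieces are not contained in $[t-d_1,t]$, namely the first piece and the piece to the right of $t$. We apply the induction hypothesis to these two.

The remaining pieces contribute at most the total variation of $u$ between $t-d_1$ and $t$. This is bounded by

$$\sum_{t-d_1<j\le t}\frac{MN\|y\|}{j-s}\le MN\|y\|,$$

because $j-s>d_0-d_1\ge d_1$ in each of the $d_1$ terms. Finally, $2(3\cdot2^n-1)+1=3\cdot2^{n+1}-1$. $\square$

For a sequence $g$ and an interval $J=[a,b]$, set

$$w_t^J=\sum_{a<j\le t}H^{t-j}(g_j-g_{j-1}),\qquad t\in J.$$

**Lemma 2.3.** *For every $t\in J$ we have $\|w_t^J\|\le2MV_1(g;J)$.*

*Proof.* Take the fan of $J$ with apex $t$. Consider a piece $[t-d_i,t-d_{i+1}]$ and write $d=d_{i+1}$. Its length is at most $d+1$, so it can be cut into at most $N$ intervals $[c,c']$ of length at most $\lceil(d+1)/N\rceil$. On each of them, summation by parts gives

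$$\sum_{c<j\le c'}H^{t-j}(g_j-g_{j-1})=H^{t-c'}(g_{c'}-g_c)+\sum_{c<j<c'}(H^{t-j}-H^{t-j-1})(g_j-g_c).$$

The last sum has fewer than $(d+1)/N$ terms. In each of them $t-j\ge d+1$, so the operator has norm at most $MN/(d+1)$. The whole expression therefore has norm at most $2M\operatorname{osc}(g;[c,c'])$. Adding these bounds over all the intervals $[c,c']$ proves the lemma. $\square$

**Lemma 2.4.** *The sequence $w=w^{[0,T]}$ satisfies $[w]\le112M^2N[g]$.*

*Proof.* Let $\mathcal P_n$ be a partition of $[0,T]$ of depth $n$, obtained through the successive refinements $\mathcal P_0,\dots,\mathcal P_n$. For $L=[a_L,b_L]\in\mathcal P_l$ with $l\ge1$, let $L^+$ be the union of the pieces to the right of $L$ in the same fan. This union may be empty.

Fix $J\in\mathcal P_n$. The intervals $L\in\mathcal P_l$, $1\le l\le n$, for which $J\subset L^+$ cover the part of $[0,T]$ to the left of $J$, and they overlap only at endpoints. Therefore

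$$w_t=w_t^J+\sum_{l=1}^n\ \sum_{L\in\mathcal P_l,\ J\subset L^+}H^{t-b_L}w_{b_L}^L,\qquad t\in J. \tag{2.2}$$

We apply $V_0(\cdot\,;J)$ to (2.2) and sum over $J\in\mathcal P_n$. For the first term, Lemma 2.3 gives

$$V_0(w^J;J)\le2N\max_{t\in J}\|w_t^J\|\le4MNV_1(g;J).$$

Next fix $L\in\mathcal P_l$ with $L^+$ nonempty. The pieces $J\subset L^+$ form a partition of $L^+$ of depth $n-l+1$. By Lemmas 2.2 and 2.3, the terms belonging to $L$ contribute in total at most

$$3\cdot2^{n-l+1}MN\cdot2MV_1(g;L).$$

Moreover, $\sum_{L\in\mathcal P_l}V_1(g;L)\le V_{l+1}(g)$ for every $l$. Maximizing over $\mathcal P_n$, we get

$$V_n(w)\le4MNV_{n+1}(g)+12M^2N\sum_{l=1}^n2^{n-l}V_{l+1}(g).$$

Multiplying by $4^{-n}$ and summing over $n$ gives $[w]\le16MN[g]+96M^2N[g]$. $\square$

These lemmas yield a stability theorem for the general two-stage iteration

$$z_0=x_0,\qquad z_{j+1}=Hz_j+(I-H)G(z_{\sigma(j)},z_j),\qquad x_k=z_{t_k}. \tag{2.3}$$

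**Theorem 2.5.** *Assume* (1.5). *Let $\Omega\subset\mathcal X$ contain $S\big(x^*,(M+\frac25)\|x_0-x^*\|\big)$. Let $G:\Omega\times\Omega\to\mathcal X$ satisfy $G(x^*,x^*)=x^*$ and*

$$\|G(x,z)-G(x',z')\|\le\epsilon_1\|x-x'\|+\epsilon_2\|z-z'\|.$$

*Suppose that $\vartheta:=200MK(2\epsilon_1+\epsilon_2)\le2/5$. Then, for every schedule, the iterates* (2.3) *remain in $\Omega$ and*

$$\|z_j-x^*-H^{j-t_k}(x_k-x^*)\|\le\vartheta\|x_k-x^*\|,\qquad k\ge0,\quad j\ge t_k. \tag{2.4}$$

*If in addition $H^jy\to0$ for every $y\in\mathcal X$, then $z_j\to x^*$.*

*Proof.* We may assume $x^*=0$. Put $\epsilon=2\epsilon_1+\epsilon_2$, so that

$$\epsilon M^2N\le\vartheta/100\le1/250.$$

Suppose that $z_0,\dots,z_{T-1}\in\Omega$. Define $g_j=G(z_{\sigma(j)},z_j)$ for $j<T$, and $g_T=g_{T-1}$. Then $\|g_0\|\le\epsilon\|z_0\|$.

An interval in $[0,T]$ that contains $T$ also contains $T-1$, so the value $g_T$ increases no oscillation. The Lipschitz condition and Lemma 2.1 give $\operatorname{osc}(g;\mathcal P)\le\epsilon\operatorname{osc}(z;\mathcal P)$ for every partition $\mathcal P$ of $[0,T]$. Hence

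$$[g]\le\epsilon[z].$$

From $z_{j+1}-g_{j+1}=H(z_j-g_j)-(g_{j+1}-g_j)$ we obtain

$$z_t=g_t+H^t(z_0-g_0)-w_t,\qquad0\le t\le T. \tag{2.5}$$

By Lemmas 2.2 and 2.4,

$$[z]\le6MN(1+\epsilon)\|z_0\|+113M^2N[g]\le6MN(1+\epsilon)\|z_0\|+\tfrac{113}{250}[z].$$

Thus $[z]\le12MN\|z_0\|$, and so $[g]\le12\epsilon MN\|z_0\|$. Now (2.5) and Lemma 2.3 give

$$\begin{aligned}\|z_T-H^Tz_0\|&\le\|g_T-g_0\|+\|w_T\|+\|(I-H^T)g_0\|\\&\le V_0(g)+2MV_1(g)+2M\epsilon\|z_0\|\\&\le8M[g]+2M\epsilon\|z_0\|\le98\epsilon M^2N\|z_0\|\le\vartheta\|z_0\|.\end{aligned}$$

In particular $z_T\in\Omega$. By induction, all iterates lie in $\Omega$ and (2.4) holds for $k=0$. The sequence $(z_{t_k+j})_{j\ge0}$ is again of the form (2.3) and lies in $\Omega$, so the same estimate proves (2.4) for every $k$.

Finally, let $H^j\to0$ strongly. By (2.4), the finite number $e=\limsup_j\|z_j\|$ satisfies $e\le\vartheta\|x_k\|$ for every $k$. Hence $e\le\vartheta e$, that is, $e=0$. $\square$

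We can now prove the first main result.

**Theorem 2.6.** *Suppose that $A$ and $B_0$ are invertible and that* (1.2), (1.4) *and* (1.5) *hold with $H=I-B_0^{-1}A$. Let*

$$S(x_0,3M\beta)\subset\mathcal D\qquad\text{and}\qquad\beta\gamma\le\frac1{20000\,M^2K}. \tag{2.6}$$

*Then $F$ has exactly one zero $x^*$ in $S(x_0,3M\beta)$. For every schedule, the method* (1.3) *is well defined, remains in this ball and converges to $x^*$. Moreover, for all $l\ge k\ge0$,*

$$\big\|x_l-x^*-H^{m_k+\dots+m_{l-1}}(x_k-x^*)\big\|\le8000M^2K\beta\gamma\,\|x_k-x^*\|. \tag{2.7}$$

*Proof.* Replacing $F$ and $B$ by $A^{-1}F$ and $A^{-1}B$ does not change the iterates. So we may assume $A=I$ and $B_0^{-1}=I-H$. Put

$$r=3M\beta,\qquad\Omega=S(x_0,r),\qquad\delta=\gamma r\le3/20000.$$

On $\Omega$ we have $\|F'(x)-I\|\le\delta$. Since $\beta+\delta r\le r$, the map $x\mapsto x-F(x)$ is a contraction of $\Omega$ into itself. Its fixed point $x^*$ is the only zero of $F$ in $\Omega$, and $\|x^*-x_0\|\le\beta/(1-\delta)$. As $(M+\frac75)/(1-\delta)\le3M$, the set $\Omega$ contains the ball required in Theorem 2.5.

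Let $Q(x)=B(x)B_0^{-1}$. By (1.4), $Q$ has Lipschitz constant $\gamma$, and $Q(x_0)=I$. Hence $Q(x)$ and $B(x)$ are invertible on $\Omega$, with

$$\|Q(x)^{-1}\|\le\frac1{1-\delta},\qquad\|Q(x)^{-1}-Q(y)^{-1}\|\le\frac{\gamma\|x-y\|}{(1-\delta)^2}.$$

Write $\ell(x,z)=F(x)+F'(x)(z-x)$. The iterate $x_{k+1}$ in (1.3) is obtained from $x_k$ by $m_k$ applications of the map $z\mapsto z-B(x_k)^{-1}\ell(x_k,z)$. Since $B(x)^{-1}=(I-H)Q(x)^{-1}$, the method has the form (2.3) with

$$G(x,z)=z-Q(x)^{-1}\ell(x,z),\qquad G(x^*,x^*)=x^*.$$

It remains to estimate the Lipschitz constants of $G$ on $\Omega\times\Omega$. First,

$$\|G(x,z)-G(x,z')\|=\|Q(x)^{-1}(Q(x)-F'(x))(z-z')\|\le3\delta\|z-z'\|.$$

Next, the identity

$$\ell(x,z)-\ell(y,z)=\big(F(x)-F(y)-F'(y)(x-y)\big)+(F'(x)-F'(y))(z-x)$$

shows that $\|\ell(x,z)-\ell(y,z)\|\le3\delta\|x-y\|$. Taking $y=x_0$ gives $\|\ell(x,z)\|\le\beta+r+3\delta r$. Consequently,

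$$\|G(x,z)-G(y,z)\|\le\Big(\frac{3\delta}{1-\delta}+\frac{\delta(4/3+3\delta)}{(1-\delta)^2}\Big)\|x-y\|\le5\delta\|x-y\|.$$

Theorem 2.5 therefore applies with $\vartheta=200MK\cdot13\delta\le8000M^2K\beta\gamma\le2/5$, and it gives (2.7). Finally, $I-H$ is invertible, so $\|H^{j-1}\|\le K\|(I-H)^{-1}\|/j\to0$. Hence $x_k\to x^*$. $\square$

**Remark.** Since the theorem covers all schedules, the $m_k$ may be chosen adaptively by any rule.

It also bounds the total work. Let $\tau$ be such that $\|H^j\|\le1/10$ for $j\ge\tau$. By (2.7), the error is at least halved over any run of outer steps containing $\tau$ or more inner steps. If all $m_k\le\tau$, then at most $2n\tau$ inner steps reduce the error by the factor $2^{-n}$, however they are distributed among the Newton equations.

### 2.2. Semilocal Convergence Theorem: Necessity

In this subsection we assume

$$\|H\|\le1,\qquad\rho(H)<1, \tag{2.8}$$

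and we put

$$K(H)=\max\Big\{1,\ \sup_{j\ge1}j\|H^j-H^{j-1}\|\Big\}.$$

Constants implied by $O(\cdot)$ are absolute. For an operator satisfying (2.8) on a complex Banach space, define

$$\Phi(\lambda)=(\lambda I-H)^{-1}(I-H),\qquad R=\sup_{|\lambda|\ge1}\|\Phi(\lambda)\|.$$

By the maximum principle, the supremum is attained on the unit circle. Also $R\ge1$, because $\Phi(1)=I$. The next lemma uses the familiar device of integrating powers of the resolvent; compare [8].

**Lemma 2.7.** *Under* (2.8), *we have $K(H)\le5R$ in a complex Hilbert space, and $K(H)\le22R\log^2(33R^2)$ in a complex Banach space.*

*Proof.* Fix $j\ge1$ and let $\lambda=re^{i\theta}$ with $r^2=1+2/j$. Then

$$\frac{r^{j+2}}{r^2-1}\le\frac{e(j+2)}2\le\frac{3e}4(j+1). \tag{2.9}$$

The Laurent expansion of $(\lambda I-H)^{-3}$ gives

$$\frac{j(j+1)}2H^{j-1}(I-H)=\frac1{2\pi}\int_0^{2\pi}\lambda^{j+2}(\lambda I-H)^{-1}\Phi(\lambda)(\lambda I-H)^{-1}\,d\theta.$$

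In a Hilbert space, Parseval's identity yields

$$\frac1{2\pi}\int_0^{2\pi}\|(\lambda I-H)^{-1}x\|^2d\theta\le\frac{\|x\|^2}{r^2-1},$$

and the same holds for the adjoint. The Cauchy–Schwarz inequality and (2.9) now give $j\|H^{j-1}(I-H)\|\le3eR/2\le5R$.

In a Banach space, put $H_\zeta=H+\zeta(I-H)$ for complex $|\zeta|\le1/(2R)$. For $|\lambda|\ge1$ we have

$$\lambda I-H_\zeta=(\lambda I-H)(I-\zeta\Phi(\lambda)),\qquad(\lambda-1)(\lambda I-H)^{-1}=I-\Phi(\lambda).$$

Hence $\rho(H_\zeta)<1$ and $\|(\lambda I-H_\zeta)^{-1}\|\le4R/|\lambda-1|$. On the circle $|\lambda|=r$, the mean of $\lambda^{j+2}(\lambda I-H_\zeta)^{-2}$ is $(j+1)H_\zeta^j$, and the mean of $|\lambda-1|^{-2}$ is $1/(r^2-1)$. So (2.9) gives $\|H_\zeta^j\|\le33R^2$.

Let $\Lambda=\log(33R^2)$ and $f(s)=H_{s^2/(2R)}^j$ for $|s|\le1$. The subharmonic function $\log\|f\|$ is at most $\Lambda$ on the disc. It is at most $0$ on the real diameter, where $H_{s^2/(2R)}$ is a convex combination of $H$ and $I$. The maximum principle on each half-disc gives

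$$\log\|f(s)\|\le\frac{2\Lambda}\pi\Big|\arg\frac{1+s}{1-s}\Big|\le\frac{4\Lambda}\pi|s|.$$

Thus $\|H_\zeta^j\|\le e$ for $|\zeta|\le1/(8R\Lambda^2)$. Cauchy's estimate for the derivative at $\zeta=0$ gives $j\|H^{j-1}(I-H)\|\le8eR\Lambda^2\le22R\Lambda^2$. $\square$

We return to the real space $\mathcal X$ and give its complexification the norm $\|u\|=\max_{|\zeta|=1}\|\operatorname{Re}(\zeta u)\|$. The extension of $H$ satisfies (2.8), and for the rest of this subsection $R$ refers to this norm. If $\mathcal X$ is a Hilbert space, this norm is within a factor $\sqrt2$ of the usual complex Hilbert norm. Lemma 2.7 therefore implies

$$\frac1R=O\Big(\frac1{K(H)}\Big)\ \text{ in Hilbert spaces},\qquad\frac1R=O\Big(\frac{\log^2(2K(H))}{K(H)}\Big)\ \text{ in Banach spaces}. \tag{2.10}$$

For the second bound, use the lemma when $R\le K(H)$; the other case is trivial.

**Lemma 2.8.** *There is an absolute constant $R_0$ with the following property. If $R\ge R_0$, then there exist $\mathbb F\in\{\mathbb R,\mathbb C\}$, a number $\lambda\in\mathbb F$ with $|\lambda|=1$, and real-linear maps $U,W:\mathbb F\to\mathcal X$ and $\Pi:\mathcal X\to\mathbb F$ such that*

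$$\|U\|\le2,\qquad\|W\|\le68/R,\qquad\|\Pi\|\le9,$$

$$\Pi U\zeta=\zeta,\qquad HU\zeta+(I-H)W\zeta=U(\lambda\zeta),\qquad\zeta\in\mathbb F. \tag{2.11}$$

*Proof.* Choose $|\lambda|=1$ and $w\ne0$ such that $v=\Phi(\lambda)w$ satisfies $\|v\|\ge R\|w\|/2$. For large $R$ we have $\lambda\ne1$. Put $u=v-w$ and scale so that $\|u\|=1$. Then

$$\|w\|\le\varepsilon:=4/R,\qquad Hv+(I-H)w=\lambda v,\qquad Hu=\lambda u-(1-\lambda)w. \tag{2.12}$$

*Case 1: $|1+\lambda|\le32\varepsilon$.* Then $\|(I+H)u\|\le34\varepsilon$. Choose $|\zeta_0|=1$ such that $u_0=\operatorname{Re}(\zeta_0u)$ has norm one. Put $w_0=-(I+H)u_0/2$, so that $\|w_0\|\le17\varepsilon$. Take $\mathbb F=\mathbb R$, replace $\lambda$ by $-1$, and set

$$U\zeta=\zeta(u_0+w_0),\qquad W\zeta=\zeta w_0.$$

The second identity in (2.11) holds because $Hu_0+w_0=-(u_0+w_0)$.

*Case 2: $|1+\lambda|>32\varepsilon$.* Take $\mathbb F=\mathbb C$ and set

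$$U\zeta=\operatorname{Re}(\zeta v),\qquad W\zeta=\operatorname{Re}(\zeta w).$$

The second identity in (2.11) follows from (2.12). We claim that $\mu=\min_{|\zeta|=1}\|\operatorname{Re}(\zeta u)\|$ exceeds $1/5$. After multiplying $u,v,w$ by a unimodular number, we have $\|\operatorname{Re}u\|=\mu$, and hence $\|\operatorname{Im}u\|\ge1-\mu$.

Let $\alpha\in(0,\pi/2]$ be the angle between $\lambda$ and the real axis. If $\operatorname{Re}\lambda\ge0$, then $|1-\lambda|\le\alpha$. Otherwise $\alpha\ge|1+\lambda|>32\varepsilon$. In both cases $|1-\lambda|\varepsilon\le\alpha/16$, provided that $\varepsilon\le1/16$.

Let $n=\lfloor\pi/(2\alpha)\rfloor$. Then $n\alpha\in[\pi/4,\pi/2]$, so $|\operatorname{Im}\lambda^n|\ge0.7$. By (2.8) and (2.12),

$$\|H^nu-\lambda^nu\|\le n|1-\lambda|\varepsilon\le\pi/32<0.1.$$

Taking real parts, we find

$$0.7(1-\mu)-\mu\le\|\operatorname{Re}(\lambda^nu)\|\le\|H^n\operatorname{Re}u\|+0.1\le\mu+0.1.$$

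This proves the claim.

In both cases $|\zeta|/6\le\|U\zeta\|\le2|\zeta|$ for large $R$. Extend each real coordinate of $U^{-1}$ from $U\mathbb F$ to $\mathcal X$ by the Hahn–Banach theorem. This gives a left inverse $\Pi$ with $\|\Pi\|\le6\sqrt2<9$. $\square$

By a *problem for $H$* we mean a triple $(F,B,x_0)$ with $\mathcal D=\mathcal X$ such that $A$ and $B_0$ are invertible, (1.2) and (1.4) hold, and $I-B_0^{-1}A=H$. We say that the method *fails* if (1.3) is undefined or does not converge to a zero of $F$.

**Lemma 2.9.** *Let $H$ satisfy* (2.8).

(i) *For every schedule there is a problem for $H$, with $B$ constant and $\beta\gamma=O(1/R)$, on which the method fails.*

(ii) *For $m_k\equiv1$ there is a problem for $H$, with $H(x)=H$ for all $x$ and $\beta\gamma=O(1/R)$, on which the method fails.*

*Proof.* We enlarge the absolute constant $R_0$ whenever necessary.

Suppose first that $R<R_0$. Choose $p\in\mathcal X$ and $f\in\mathcal X^*$ with $\|p\|=\|f\|=f(p)=1$, and let

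$$F(x)=x+\sqrt{1+f(x)^2}\,p,\qquad x_0=0.$$

Then $A=I$, $\beta=\gamma=1$, and $F'(x)$ is always invertible. Since $f(F(x))>0$, there is no zero. Take $B=(I-H)^{-1}$ for (i), and $B(x)=F'(x)(I-H)^{-1}$ for (ii).

Now let $R\ge R_0$, and take $\lambda,U,W,\Pi$ from Lemma 2.8. Fix a smooth function $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|\zeta|\le1/4$ and $0$ for $|\zeta|\ge1/2$.

(i) Put $E=W\Pi$ and $H_E=H+(I-H)E$. Then $\|E\|=O(1/R)$, and (2.11) gives $H_EU\zeta=U(\lambda\zeta)$. So $\lambda$ is an eigenvalue of the complexification of $H_E$.

The operator $\lambda I-H_E$ is a finite-rank perturbation of an invertible operator, hence Fredholm of index zero. Its range is therefore annihilated by a nonzero functional. Restricting this functional to $\mathcal X$, we obtain a real-linear map $\varphi:\mathcal X\to\mathbb C$ with

$$\|\varphi\|=1,\qquad\varphi(H_Ex)=\lambda\varphi(x).$$

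Choose $x_0$ with $|\varphi(x_0)|=1$ and $\|x_0\|\le2$. Let $B=(I-H)^{-1}$ and define

$$F_0(x)=(I-E)x+\chi(\varphi(x-x_0))\,\chi(\Pi(x-x_0))\,W\Pi(x-x_0),$$

$$F_1(x)=F_0(x)-R^{-1}\chi(\varphi(x))(I-E)x_0.$$

The nonlinear part of $F_0$ is $W$ applied to a fixed smooth, compactly supported function of $(\varphi(x-x_0),\Pi(x-x_0))$. It follows that, for $i=0,1$, both $\sup_x\|F_i'(x)-I\|$ and the Lipschitz constant of $F_i'$ are $O(1/R)$. Also $F_i'(x_0)=I$ and $\|F_i(x_0)\|\le3$. Thus both maps give problems for $H$ with $\beta\gamma=O(1/R)$. For large $R_0$ both maps are injective. Their zeros are $0$ and $x_0/R$, respectively.

We show that the method fails on at least one of them. Suppose that the iterates for $F_0$ converge to $0$, and let $k$ be the first index with $|\varphi(x_k)|<1/2$. On the open set $\{|\varphi|<1/2\}$ we have $F_0=I-E$, so a step starting there is $x_{l+1}=H_E^{m_l}x_l$. By induction, $|\varphi(x_l)|=|\varphi(x_k)|$ for all $l\ge k$. Hence $\varphi(x_k)=0$.

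The maps $F_0$ and $F_1$ agree, together with their derivatives, wherever $|\varphi|\ge1/2$. So the method for $F_1$ produces the same $x_0,\dots,x_k$. On $\{|\varphi|<1/4\}$ we have $F_1(x)=(I-E)(x-x_0/R)$, and a step starting there is

$$x_{l+1}-x_0/R=H_E^{m_l}(x_l-x_0/R).$$

By induction, $|\varphi(x_l-x_0/R)|=1/R$ and $|\varphi(x_l)|\le2/R<1/4$ for all $l\ge k$. The method therefore fails on $F_1$.

(ii) Write $\langle\zeta,\xi\rangle=\operatorname{Re}(\bar\zeta\xi)$. For $\zeta\in\mathbb F$ define

$$\psi(\zeta)=\chi(\zeta/5)\,\frac{(|\zeta|^2-1)\,\zeta}{2(1-\langle\zeta,\Pi W\zeta\rangle)},$$

with $\psi=0$ for $|\zeta|\ge5/2$. For large $R_0$ the denominator is at least $1$ on $|\zeta|\le3$. So $\psi$ is smooth, and its first two derivatives are $O(1)$. Put

$$F(x)=x+W\psi(\Pi x),\qquad B(x)=F'(x)(I-H)^{-1},\qquad x_0=U(1).$$

Then $\|F'(x)-I\|\le1/2$ for large $R_0$, the only zero of $F$ is $0$, and $H(x)\equiv H$. Condition (1.4) coincides with the Lipschitz condition in (1.2). We may take $\beta=4$ and $\gamma=O(1/R)$.

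Let $x=U\zeta$ with $|\zeta|=1$. Then $F(x)=U\zeta$ and

$$F'(x)\xi=\xi+\frac{\langle\zeta,\Pi\xi\rangle}{1-\langle\zeta,\Pi W\zeta\rangle}W\zeta.$$

Hence $F'(x)^{-1}F(x)=U\zeta-W\zeta$. By (2.11), one step of the method sends $x$ to

$$U\zeta-(I-H)(U\zeta-W\zeta)=U(\lambda\zeta).$$

Thus $x_k=U(\lambda^k)$ and $|\Pi x_k|=1$ for all $k$, so the method fails. $\square$

For a schedule $\mathbf m$, define the *Kantorovich constant* $\kappa(H,\mathbf m)$ as the supremum of all $\kappa$ such that the method does not fail on any problem for $H$ with $\beta\gamma\le\kappa$. It is the analogue for (1.3) of the constant $1/2$ for Newton's method. Our second main result determines its order.

**Theorem 2.10.** *There is an absolute constant $c_1$ such that the following holds. Let $H$ be an operator on a real Banach space with $\|H\|\le1$ and $\rho(H)<1$. Then, for every schedule $\mathbf m$,*

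$$\frac1{20000\,K(H)}\le\kappa(H,\mathbf m)\le\frac{c_1\log^2(2K(H))}{K(H)}.$$

*If the space is a Hilbert space, then*

$$\frac1{20000\,K(H)}\le\kappa(H,\mathbf m)\le\frac{c_1}{K(H)}.$$

*The same bounds hold if only problems with constant $B$ are admitted. For $m_k\equiv1$, they also hold if only problems with $H(x)\equiv H$ are admitted.*

*Proof.* The lower bounds are Theorem 2.6 with $M=1$ and $K=K(H)$. The upper bounds follow from Lemma 2.9 and (2.10). $\square$

**Remark.** Under (1.2) and (1.4) alone, no prescribed schedule improves on $m_k\equiv1$ by more than an absolute factor in Hilbert space. The reason is that a relative change of size $O(1/K(H))$ in the derivative can destroy the convergence of the inner iteration.

Longer inner iterations can help if inner convergence is also assumed away from $x_0$, as in Theorem 1.1. For example, let $H(x)\equiv H$ and $m_k\equiv m$. Then (1.3) is the one-step method for the splitting operator $F'(x)(I-H^m)^{-1}$. By the last assertion of Theorem 2.10, the best bound on $\beta\gamma$ in this class has exact order $1/K(H^m)$ in Hilbert space.

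## 3. Applications

We now verify (1.5) for standard splittings, and then apply Theorem 2.5 to mildly nonlinear systems.

### 3.1. Newton–SOR and Related Methods

Let $\mathcal X=\mathcal Y=\mathbb R^n$, let $A=F'(x_0)$ be symmetric positive definite, and use the norm $\|v\|_A=(v^*Av)^{1/2}$ on $\mathcal X$. No symmetry of $F'(x)$ is required for $x\ne x_0$, and no sign or convexity condition is imposed.

**Corollary 3.1.** *Suppose that, for some $\mu>0$,*

$$|v^*B_0v|\le\mu\,v^*(B_0+B_0^T-A)v,\qquad v\in\mathbb C^n. \tag{3.1}$$

*Then $B_0$ is invertible, $\|H\|_A<1$ and $K(H)\le10\mu$. Assume in addition* (1.2), (1.4), *$S(x_0,3\beta)\subset\mathcal D$ and $\beta\gamma\le1/(2\cdot10^5\mu)$. Then* (1.3) *converges to a zero of $F$ for every schedule.*

*Proof.* For $v\ne0$, put $a=v^*Av$ and $b=v^*B_0v$. By (3.1), $2\operatorname{Re}b\ge a>0$. So $b\ne0$, and (3.1) then gives $2\operatorname{Re}b-a>0$. Hence $B_0$ is invertible and $B_0+B_0^T-A$ is positive definite. The classical identity

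$$\|H\xi\|_A^2=\|\xi\|_A^2-y^*(B_0+B_0^T-A)y,\qquad y=B_0^{-1}A\xi, \tag{3.2}$$

shows that $\|H\|_A<1$.

Let $|\lambda|\ge1$ and $v=\Phi(\lambda)\xi\ne0$. Then $((\lambda-1)B_0+A)v=A\xi$. Since $|b|^2-|b-a|^2=a(2\operatorname{Re}b-a)>0$, we obtain

$$\|v\|_A\|\xi\|_A\ge|\lambda b-(b-a)|\ge|b|-|b-a|\ge\frac{a(2\operatorname{Re}b-a)}{2|b|}\ge\frac{\|v\|_A^2}{2\mu}.$$

Thus $R\le2\mu$ in the complex Hilbert norm $\|\cdot\|_A$. Lemma 2.7 and Theorem 2.6 complete the proof. $\square$

For the SOR method, write $F'(x)=D(x)-L(x)-\widetilde L(x)$ with diagonal, strictly lower and strictly upper triangular parts, and let $B(x)=D(x)/\omega-L(x)$.

**Corollary 3.2.** *Let $0<\omega<2$, and let the symmetric positive definite matrix $A$ have at most $p$ nonzero off-diagonal entries in each row. Assume* (1.2), (1.4) *and $S(x_0,3\beta)\subset\mathcal D$. If*

$$\beta\gamma\le\frac{2-\omega}{2\cdot10^5(1+\omega p)},$$

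*then the Newton–SOR method converges to a zero of $F$ for every schedule.*

*Proof.* Let $D=D(x_0)$ and $L=L(x_0)$. Then $B_0+B_0^T-A=(2/\omega-1)D$. The matrix $D^{-1/2}LD^{-1/2}$ has at most $p$ nonzero entries in each row and column, all of modulus at most one. Its spectral norm is therefore at most $p$. So $|v^*B_0v|\le(1/\omega+p)v^*Dv$, and (3.1) holds with $\mu=(1+\omega p)/(2-\omega)$. $\square$

This criterion contains neither the dimension nor the condition number of $A$.

**Remark.** Let $A$ be the five-point Laplacian on a square grid in the natural ordering, and let $1\le\omega<2$. The Jacobi matrix has the eigenvalue $0$, so Young's relation [21] shows that $H$ has the eigenvalue $1-\omega$. Hence

$$K(H)\ge\sup_{j\ge1}j(\omega-1)^{j-1}\ge\frac1{2e(2-\omega)}.$$

The proof above gives an upper bound of the same order. By Theorem 2.10, $\kappa(H,\mathbf m)$ has exact order $2-\omega$, uniformly in the grid and the schedule. After multiplication by $A$, the examples of Lemma 2.9(i) use this SOR splitting frozen at $x_0$. The Kantorovich constant is thus of order one for Gauss–Seidel, but only of the order of the mesh width for the faster, optimally relaxed iteration.

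The next example shows that (1.4) can also hold uniformly under mesh refinement. Consider

$$-\Delta u+u\,\partial_1u=f\ \text{ in }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O, \tag{3.3}$$

where $\mathcal O\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded polygonal or polyhedral domain. Use continuous piecewise linear elements on a shape-regular, quasi-uniform family of meshes, with nodal basis $\{\phi_i\}$ and mesh width $h$. Identifying functions with their coefficient vectors, we obtain the system

$$F_i(u)=\int\nabla u\cdot\nabla\phi_i-\frac12\int u^2\partial_1\phi_i-\langle f,\phi_i\rangle=0.$$

**Corollary 3.3.** *There is $c_2>0$, depending only on $\mathcal O$ and on the regularity constants of the mesh family, with the following property. If $\|f\|_{H^{-1}}\le c_2$, then the Newton–Gauss–Seidel method started at $x_0=0$ converges to a discrete solution of* (3.3) *for every mesh in the family, every numbering of the nodes and every schedule.*

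*Proof.* Here $c$ denotes constants with the stated dependence. The matrix $A$ is the stiffness matrix, $\|v\|_A=\|\nabla v\|_{L^2}$ and $p\le c$. We may take $\beta=c\|f\|_{H^{-1}}$.

With $w=x-y$, the entries of $Z=F'(x)-F'(y)$ are $Z_{ij}=-\int w\phi_j\partial_1\phi_i$. By the embedding $H_0^1\subset L^4$,

$$|q^TZv|\le\|w\|_{L^4}\|v\|_{L^4}\|q\|_A\le c\|w\|_A\|v\|_A\|q\|_A.$$

This gives (1.2) with $\gamma\le c$.

For (1.4), let $v=B_0^{-1}A\xi$. Identity (3.2) with $\omega=1$ gives $v^TDv\le\|\xi\|_A^2$. The diagonal entries of $A$ are of order $h^{d-2}$, so $\|v\|_{L^2}\le ch\|\xi\|_A$. The matrix $B(x)-B(y)$ is the lower triangular part of $Z$. By Hölder's inequality and the equivalence of norms on each element,

$$\begin{aligned}|q^T(B(x)-B(y))v|&\le\int|w|\Big(\sum_j|v_j|\phi_j\Big)\Big(\sum_i|q_i||\partial_1\phi_i|\Big)\\&\le ch^{-1}\|w\|_{L^4}\|v\|_{L^2}\|q\|_{L^4}\le c\|w\|_A\|\xi\|_A\|q\|_A.\end{aligned}$$

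Thus (1.4) holds with $\gamma\le c$, and Corollary 3.2 applies. $\square$

In this example $1-\|H\|_A=O(h^2)$. For a fixed value of $\beta\gamma$, Theorem 1.1 needs a number of sweeps of order at least $h^{-2}$ in the first Newton step, whereas Corollary 3.3 allows one.

### 3.2. Two-Stage Methods for Mildly Nonlinear Systems

Consider $Ax=\phi(x)$ in Banach spaces, with a splitting $A=B-C$ in which $A$ and $B$ are invertible. The two-stage method (compare [2]) computes $x_{k+1}$ from $x_k$ by $m_k$ applications of

$$z\longmapsto B^{-1}(Cz+\phi(x_k)). \tag{3.4}$$

For affine $\phi$, this is the nonstationary two-stage method for linear systems.

**Corollary 3.4.** *Let $H=B^{-1}C$ satisfy* (1.5), *and let $A^{-1}\phi$ have Lipschitz constant at most $1/(1000MK)$ on $\mathcal X$. Then the method* (3.4) *converges to the unique solution, from every starting point and for every schedule.*

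*Proof.* The contraction $A^{-1}\phi$ has a unique fixed point $x^*$. The method has the form (2.3) with $G(x,z)=A^{-1}\phi(x)$, $\epsilon_1\le1/(1000MK)$ and $\epsilon_2=0$, so $\vartheta\le2/5$. Since $I-H=B^{-1}A$ is invertible, (1.5) gives $\|H^j\|\to0$. Now apply Theorem 2.5 with $\Omega=\mathcal X$. $\square$

## References

[1] A. Ashyralyev and P.E. Sobolevskii, Well-Posedness of Parabolic Difference Equations, Basel: Birkhäuser, 1994.

[2] Z.-Z. Bai, A class of two-stage iterative methods for systems of weakly nonlinear equations, *Numer. Algorithms*, **14** (1997), 295–319.

[3] Z.-Z. Bai and X.-P. Guo, On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices, *J. Comput. Math.*, **28** (2010), 235–260.

[4] S. Blunck, Maximal regularity of discrete and continuous time evolution equations, *Studia Math.*, **146** (2001), 157–176.

[5] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, **19** (1982), 400–408.

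[6] O.P. Ferreira and B.F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, *J. Complexity*, **28** (2012), 346–363.

[7] T. Figiel and W.B. Johnson, A uniformly convex Banach space which contains no $\ell_p$, *Compositio Math.*, **29** (1974), 179–190.

[8] A.M. Gomilko, Conditions on the generator of a uniformly bounded $C_0$-semigroup, *Funct. Anal. Appl.*, **33** (1999), 294–296.

[9] X.-P. Guo, On semilocal convergence of inexact Newton methods, *J. Comput. Math.*, **25** (2007), 231–242.

[10] X.-P. Guo and I.S. Duff, Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations, *Numer. Linear Algebra Appl.*, **18** (2011), 299–315.

[11] D. Hinrichsen and A.J. Pritchard, Stability radius for structured perturbations and the algebraic Riccati equation, *Systems Control Lett.*, **8** (1986), 105–113.

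[12] N.J. Kalton and P. Portal, Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators, *J. Aust. Math. Soc.*, **84** (2008), 345–365.

[13] A. Lunardi, Analytic Semigroups and Optimal Regularity in Parabolic Problems, Basel: Birkhäuser, 1995.

[14] Yu. Lyubich, Spectral localization, power boundedness and invariant subspaces under Ritt's type condition, *Studia Math.*, **134** (1999), 153–167.

[15] J.J. Moré, Global convergence of Newton–Gauss–Seidel methods, *SIAM J. Numer. Anal.*, **8** (1971), 325–336.

[16] B. Nagy and J. Zemánek, A resolvent condition implying power boundedness, *Studia Math.*, **134** (1999), 143–151.

[17] O. Nevanlinna, Convergence of Iterations for Linear Equations, Basel: Birkhäuser, 1993.

[18] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, New York: Academic Press, 1970.

[19] W. Shen and C. Li, Kantorovich-type convergence criterion for inexact Newton methods, *Appl. Numer. Math.*, **59** (2009), 1599–1611.

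[20] A.H. Sherman, On Newton-iterative methods for the solution of systems of nonlinear equations, *SIAM J. Numer. Anal.*, **15** (1978), 755–771.

[21] D.M. Young, Iterative Solution of Large Linear Systems, New York: Academic Press, 1971.

[22] T.J. Ypma, Convergence of Newton-like-iterative methods, *Numer. Math.*, **45** (1984), 241–251.
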